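# Krylov-based approximate inverse preconditioners for indefinite systems: interlacing with exact deflation and an asymptotically sharp iteration bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the AINV$\mathcal K$ preconditioners of Al-Baali, Caliciotti, Fasano, and Roma, built from $h$ Lanczos steps on a nonsingular symmetric, possibly indefinite, matrix $A$. Exact arithmetic is assumed. For every positive definite member of the class, the ordered spectrum of the preconditioned matrix lies within one index of that obtained by exactly deflating $h$ eigenvalues adjacent to the Ritz values. No Ritz pair needs to have converged. We then bound the number of MINRES iterations for the worst right-hand side. If $k$ iterations suffice for $A$ at a tolerance $\varepsilon\le1/12$, then with a suitably scaled scalar weight $k\log_2k+35k$ iterations suffice after preconditioning, whatever $h$, the dimension, and the condition number. For fixed $h\ge3$ and $k\to\infty$ the leading term is exact, including its constant. A bound of the same order holds with $k$ replaced by the iteration count of exact deflation, with an explicit logarithmic term for eigenvalues near zero.

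**Key words.** indefinite linear systems, Krylov-subspace methods, preconditioning, deflation, residual polynomials

**AMS subject classifications.** 65F08, 65F10, 41A50, 90C06

## 1. Introduction.

We are concerned with linear systems

$$Ax=b,\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric, nonsingular, possibly indefinite, and available only through matrix-vector products. Such systems arise in truncated Newton methods and in problems with many right-hand sides. If $h$ eigenvectors were known, *deflation* would move their eigenvalues to prescribed points and leave the others in place. A short Lanczos run, however, supplies a subspace that may be far from invariant.

Building on [6, 7], Al-Baali, Caliciotti, Fasano, and Roma [1] construct from such a run the AINV$\mathcal K$ preconditioners $M=M_h(a,W_h)$. Their main result [1, Theorem 5.1] places at least $h-2$ eigenvalues of $MA$ at prescribed points. The other eigenvalues are treated only for $a=0$. In that case $n-h-2$ of them lie between the extreme eigenvalues of $A$, and the spectrum expands by at most a term proportional to two Lanczos coefficients, with an unspecified constant. The theorem does not describe the interior of the spectrum or its distance from zero, so it gives no iteration bound for indefinite $A$.

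The closest related results concern limited memory preconditioners (LMP). For positive definite $A$, Gratton, Sartenaer, and Tshimanga [9, Theorem 3.4] locate the $i$th nonclustered eigenvalue in $[\lambda_i(A),\lambda_{i+h}(A)]$, a window that widens with $h$. The indefinite extension [8] obtains interlacing after the vectors have been projected onto the positive and negative invariant subspaces of $A$. Analyses of inexact deflation, such as [4, 13, 14], are expressed in terms of the error in the spectral information. As for iteration counts, Farrell [5] proved that a rank-one update of a diagonalizable matrix at most doubles the number of steps needed for *exact* termination. His bound on the number of distinct eigenvalues grows linearly with the rank, which here can be $h+1$.

We strengthen [1, Theorem 5.1] in three ways.

- For every $a$ and $W_h$ giving a positive definite $M$, each eigenvalue of $MA$ is located to within one index of an exactly deflated spectrum. Explicit bounds on the extreme eigenvalues and on the distance from zero are also given (Theorem 4.1).
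- The worst-case MINRES count for $MA$ is bounded in terms of the count for $A$, and in terms of the count after exact deflation. For a suitably scaled scalar weight the bounds do not depend on $h$ (Theorem 5.2 and Corollary 5.3).
- The leading term $k\log_2k$ of the first bound is exact for each fixed $h\ge3$. The lower bound holds for every positive definite preconditioner that is determined by the same Lanczos data, equals the identity off the Lanczos space, and can change the spectrum at all (Theorem 6.1).

The main tool is a counting argument on level curves (Proposition 5.1), which applies to spectra on both sides of the origin. It uses the description of residual polynomials by Christiansen, Simon, and Zinchenko [3], and is similar in spirit to the order stars of [15].

Section 2 collects preliminaries, and section 3 recalls the preconditioners. Sections 4 and 5 treat the spectrum and the iteration count. Section 6 proves the lower bound, and section 7 discusses the LMP class.

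We write $\sigma(B)$ for the spectrum of $B$ and $\lambda_1(B)\le\dots\le\lambda_n(B)$ for its eigenvalues, with $\lambda_0=-\infty$ and $\lambda_{n+1}=+\infty$. The number of eigenvalues less than $t$ is $\mathsf n_B(t)$, and $\operatorname{neg}(B)=\mathsf n_B(0)$. For a compact set $F\subset\mathbb R$, a *gap* is any component of $\mathbb R\setminus F$, bounded or not, and $\delta(F)=\min_{x\in F}|x|$. We abbreviate $\delta(\sigma(B))$ to $\delta(B)$.

## 2. Preliminaries.

### 2.1. The Lanczos relation and its factorization.

After $h\le n-1$ steps, the Lanczos process has produced orthonormal vectors $u_1,\dots,u_{h+1}$ with

$$AR_h=R_hT_h+\rho\,u_{h+1}e_h^T,\qquad R_j=[u_1\cdots u_j].\tag{2.1}$$

The matrix $T_h$ is tridiagonal and irreducible. Its eigenvalues $\theta_1<\dots<\theta_h$, the *Ritz values*, are therefore simple, and its eigenvectors have nonzero last entries. As in [1], we use a factorization

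$$T_h=L_hB_hL_h^T,\qquad B_h=U_hD_hU_h^T,\qquad D_h=\operatorname{diag}(d_1,\dots,d_h).\tag{2.2}$$

Here $L_h$ is unit lower triangular, $B_h$ is block diagonal with blocks of order one or two [2], and $U_h$ is orthogonal with the same block structure. We let $\ell\in\{h-1,h-2\}$ be the number of indices preceding the last block.

### 2.2. Worst-case iteration counts.

For a nonempty compact set $X\subset\mathbb R\setminus\{0\}$ and $0<\varepsilon<1$, put $\|q\|_X=\max_X|q|$ and

$$N_\varepsilon(X)=\min\{\deg q:\ q(0)=1,\ \|q\|_X\le\varepsilon\},\qquad N_\varepsilon(B)=N_\varepsilon(\sigma(B)).$$

For symmetric $B$ and polynomials of bounded degree with $q(0)=1$, one has $\max_{\|r\|=1}\min_q\|q(B)r\|=\min_q\|q\|_{\sigma(B)}$ [10]. Thus, for positive definite $M$, $N_\varepsilon(MA)$ is exactly the number of preconditioned MINRES steps needed to reduce $(r^TMr)^{1/2}$ by the factor $\varepsilon$ for every initial residual $r$.

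### 2.3. Residual polynomials.

We recall some facts from [3, section 3]. Suppose $X$ has more than $N$ points, and let $q$ minimize $\|q\|_X$ subject to $q(0)=1$ and $\deg q\le N$. By the alternation theorem, there is a set $\mathcal A=\{x_0<\dots<x_N\}\subset X$ on which $\operatorname{sgn}(x)q(x)$ takes the values $\pm\|q\|_X$ alternately.

Put $Q=q/\|q\|_X$ and let $-1<y<1$. The polynomial $Q-y$ has an odd number of zeros in each interval $(x_{i-1},x_i)$ not containing $0$, and an even number in one containing $0$. Since it has at most $N$ zeros, it has exactly one in each interval of the first kind, none in the gap of $\mathcal A$ containing $0$, and at most one other, which is real. In particular, $\deg q\ge N-1$.

Suppose $\deg q\ge1$. Then $Q^{-1}([-1,1])$ contains $X$ and is a union of $\deg q$ real intervals, called *bands*, each mapped bijectively onto $[-1,1]$. Let $\nu_q$ be the measure that on each band is the pullback of $dy/(\pi\sqrt{1-y^2})$. Every band has mass one, and

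$$G_q(z):=\ln\left|Q(z)+\sqrt{Q(z)^2-1}\right|=\text{const}+\int\ln|z-t|\,d\nu_q(t),\tag{2.3}$$

with the branch chosen so that $G_q\ge0$. This function is continuous on $\mathbb C$, vanishes exactly on the bands, and satisfies $\cosh G_q(0)=1/\|q\|_X$.

The zero count above shows that $\nu_q$ is supported in $\{|t|\ge\delta(X)\}$, and that

$$|\mathcal A\cap K|\le\nu_q(K)+1\quad\text{for every closed interval }K\not\ni0,\tag{2.4}$$

$$|\mathcal A\cap J|\ge\nu_q(J)\quad\text{for every open interval }J\ni0.\tag{2.5}$$

## 3. The AINV$\mathcal K$ class of preconditioners.

Given $a\in\mathbb R$ and $W_h=\operatorname{diag}(w_1^2,\dots,w_h^2)$, set $V=L_hU_h(W_h|D_h|)^{1/2}$. The preconditioner of [1] is

$$M=I-R_{h+1}R_{h+1}^T+R_{h+1}P^{-1}R_{h+1}^T,\tag{3.1}$$

with

$$P=\begin{bmatrix}VV^T&ae_h\\ae_h^T&1\end{bmatrix}.\tag{3.2}$$

*Assumption* 3.1. The matrices $A$, $T_h$, and $W_h$ are nonsingular, $\rho\ne0$, and $a^2\tau<1$, where $\tau=\|V^{-1}e_h\|^2$.

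The last condition is the condition $\Delta_h>0$ of [1], and it is equivalent to positive definiteness of $M$. Define the *targets* $c_i=\operatorname{sgn}(d_i)/w_i^2$, and put $C=\operatorname{diag}(c_1,\dots,c_h)$ and $z=V^{-1}e_h$. Then $T_h=VCV^T$. Since $L_h^{-1}e_h=e_h$, we have $z_1=\dots=z_\ell=0$.

The matrix $V$ is block lower triangular. With $V_2$ its trailing diagonal block of order $h-\ell$, let

$$\gamma=(1+|a|\sqrt\tau)\max\{1,\|V_2\|^2\},\qquad\omega=\min\left\{\min_i|c_i|,\ \delta(A)/\gamma\right\}.\tag{3.3}$$

In the Bunch–Kaufman factorization the diagonal blocks of $L_h$ are identities, so $\|V_2\|^2=\max_{i>\ell}w_i^2|d_i|$.

We work in an orthonormal basis beginning with $u_1,\dots,u_{h+1}$. In this basis,

$$A=\begin{bmatrix}T_h&\rho e_he_1^T\\\rho e_1e_h^T&A'\end{bmatrix},\qquad M^{-1}=P\oplus I.\tag{3.4}$$

Let $Z$ be $A'$ without its first row and column. Deleting row and column $h+1$ of $A$ leaves $T_h\oplus Z$, a classical device in the study of interlacing (cf. [12]). By Cauchy's theorem, the eigenvalues $\zeta_i$ of $T_h\oplus Z$ satisfy

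$$\lambda_1(A)\le\zeta_1\le\lambda_2(A)\le\dots\le\zeta_{n-1}\le\lambda_n(A).\tag{3.5}$$

A *pairing* assigns to each Ritz value one of its two neighbors in the chain (3.5), with no entry used twice. Pairings always exist, since one may take all the right neighbors.

Given a pairing, let $A^\flat$ be obtained from $A$ by replacing the $h$ paired eigenvalues with $c_1,\dots,c_h$. Let $F^\flat$ be the set of values of the $n-h$ unpaired eigenvalues. Thus $A^\flat$ is what deflation would produce if the $h$ paired eigenvectors were known exactly.

## 4. Spectral properties of the preconditioned matrix.

THEOREM 4.1. *Suppose Assumption* 3.1 *holds, let $M$ be given by* (3.1)–(3.2), *and fix any pairing. Then*

(i) *$c_1,\dots,c_\ell$ are eigenvalues of $MA$, counted with multiplicity. Call the other $n-\ell$ eigenvalues free. If $a=\rho/c_i$ for some $i>\ell$, then one free eigenvalue equals $c_i$;*

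(ii) *for $i=1,\dots,n$,*

$$\lambda_{i-1}(A^\flat)\le\lambda_i(MA)\le\lambda_{i+1}(A^\flat);\tag{4.1}$$

(iii) *after at most two free eigenvalues are discarded, each gap of $F^\flat$ contains at most two free eigenvalues;*

(iv) *after at most twelve free eigenvalues are discarded, each gap of $\sigma(A)$ contains at most one free eigenvalue;*

(v) *every eigenvalue $\mu$ of $MA$ satisfies*

$$\operatorname{dist}(\mu,\sigma(C))\cdot\operatorname{dist}\big(\mu,[\lambda_1(A),\lambda_n(A)]\big)\le\tau(\rho-a\mu)^2;$$

(vi) *every eigenvalue $\mu$ of $MA$ satisfies $|\mu|\ge\omega$.*

*Proof.* With $\mathcal V=V\oplus I$, (3.4) gives

$$\mathcal V^{-1}(A-tM^{-1})\mathcal V^{-T}=\begin{bmatrix}C-tI&(\rho-at)ze_1^T\\(\rho-at)e_1z^T&A'-tI\end{bmatrix}.\tag{4.2}$$

The determinant of (4.2) is a nonzero constant times the characteristic polynomial of $MA$. By Sylvester's law, (4.2) has $\mathsf n_{MA}(t)$ negative eigenvalues.

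For (i), column $i$ of (4.2) is divisible by $c_i-t$ whenever $z_i=0$ or $\rho=ac_i$.

For (ii), deleting row and column $h+1$ of (4.2) leaves $(C-tI)\oplus(Z-tI)$. Hence

$$\mathsf n_{MA}(t)-\mathsf n_C(t)-\mathsf n_Z(t)\in\{0,1\}.$$

Now remove from (3.5) each Ritz value together with its partner. Removing adjacent pairs preserves alternation, so the unpaired eigenvalues of $A$ interlace those of $Z$. Therefore

$$\mathsf n_{A^\flat}(t)-\mathsf n_C(t)-\mathsf n_Z(t)\in\{0,1\}.$$

Subtracting, we obtain $|\mathsf n_{MA}(t)-\mathsf n_{A^\flat}(t)|\le1$ for all $t$, which is (4.1).

For an interval $I$, let $f(I)$ be the number of free eigenvalues in $I$, and let $m(I)$ be the number of indices $i>\ell$ with $c_i\in I$. Over disjoint intervals, the values $m(I)$ sum to at most two. By (ii), the numbers of eigenvalues of $MA$ and $A^\flat$ in $I$ differ by at most two. For a gap $I$ of $F^\flat$ this gives $f(I)\le m(I)+2$, and (iii) follows.

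For (iv), define

$$\beta(t)=(\rho-at)^2\sum_{i>\ell}\frac{z_i^2}{c_i-t},\qquad\beta_0(t)=\rho^2e_h^T(T_h-tI)^{-1}e_h,\qquad\chi=\beta-\beta_0.\tag{4.3}$$

For $t\notin\sigma(C)\cup\sigma(T_h)$, Schur complements in (4.2) and (3.4) yield

$$\mathsf n_{MA}(t)-\mathsf n_C(t)=\operatorname{neg}\big(A'-tI-\beta(t)e_1e_1^T\big),$$

$$\mathsf n_A(t)-\mathsf n_{T_h}(t)=\operatorname{neg}\big(A'-tI-\beta_0(t)e_1e_1^T\big).$$

Let $\xi(t)$ be the first quantity minus the second. The two matrices differ by a term of rank at most one, so $\xi(t)\in\{0,\operatorname{sgn}\chi(t)\}$.

Let $I$ be a gap of $\sigma(A)$. Choose $t<t'$ in $I$ so that $(t,t')$ contains all the targets, Ritz values, and eigenvalues of $MA$ that lie in $I$. Then

$$f(I)=m(I)-|\sigma(T_h)\cap I|+\xi(t')-\xi(t)\le m(I)+2.$$

The gaps with $m(I)>0$ therefore require at most four discards in total. If $m(I)=0$ and $f(I)=2$, then $I$ contains no Ritz value and $\chi(t)<0<\chi(t')$. So $\chi$ has a zero in $I$ at which it passes from negative to positive. It remains to show that there are at most eight such zeros.

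We may assume $\chi\not\equiv0$. Multiplying $\chi$ by $\prod_j(\theta_j-t)\prod_{i>\ell}(c_i-t)$ gives a polynomial of degree at most $h+3$. At least $h-5$ of the intervals $[\theta_j,\theta_{j+1}]$ contain no $c_i$ with $i>\ell$. On each of these, $\chi$ runs from $+\infty$ to $-\infty$, so it has a zero at which it passes from positive to negative. At most $(h+3)-(h-5)=8$ zeros remain, and (iv) follows.

For (v), we may assume that both distances are positive. Since $\sigma(A')\subset[\lambda_1(A),\lambda_n(A)]$, singularity of (4.2) at $t=\mu$ means that

$$1=(\rho-a\mu)^2\;z^T(C-\mu I)^{-1}z\;\,e_1^T(A'-\mu I)^{-1}e_1.$$

Bounding the two resolvents gives (v).

For (vi), we may assume $\mu\notin\sigma(C)$. Let $Ax=\mu M^{-1}x$ with $x\ne0$, and put $y=\mathcal V^Tx$ and $g=M^{-1}x$. The first $\ell$ rows of (4.2) give $y_1=\dots=y_\ell=0$. We have $M^{-1}=\mathcal VS\mathcal V^T$, where

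$$S=\begin{bmatrix}I&aze_1^T\\ae_1z^T&I\end{bmatrix}$$

is positive definite with norm $1+|a|\sqrt\tau$. The first $\ell$ entries of $Sy$ vanish too, so

$$\|g\|^2=\|\mathcal VSy\|^2\le\max\{1,\|V_2\|^2\}\|Sy\|^2\le\gamma\,y^TSy=\gamma\,g^Tx.$$

Since $g^Tx=\mu\,g^TA^{-1}g\le|\mu|\|g\|^2/\delta(A)$, we conclude that $|\mu|\ge\delta(A)/\gamma$. ∎

Under Assumption 3.1, Theorem 4.1 contains the spectral conclusions of [1, Theorem 5.1]. Item (i) gives its items (ii)–(v) and extends the last of these to indefinite $A$. By (4.1), at least $n-h-2$ eigenvalues besides the clustered ones lie in $[\min F^\flat,\max F^\flat]$. This is its item (vi), now for every admissible $a$ and with a possibly smaller interval.

As for its item (vii), (4.1) removes the error term for all eigenvalues except the two extreme ones. When $a=0$, item (v) above bounds the error for these two by $|\rho|\sqrt\tau$.

*Remark* 4.2. Neither shift in (4.1) can be removed. Take $A=\begin{bmatrix}1&1\\1&-1\end{bmatrix}$, $u_1=e_1$, $h=1$, $a=0$, and $w_1^2=1/2$. For either pairing, $\sigma(A^\flat)\subset[-\sqrt2,2]$. The eigenvalues $(1\pm\sqrt{17})/2$ of $MA$ lie on opposite sides of this interval.

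## 5. Issues on the iteration count.

A new eigenvalue in a gap can be annihilated by one linear factor, but that factor enlarges the residual polynomial elsewhere. The next result bounds the total cost.

PROPOSITION 5.1. *Let $F,Y\subset\mathbb R\setminus\{0\}$ be finite, with $F\neq\emptyset$, and let $0<\varepsilon<1$ and $k=N_\varepsilon(F)$. Let $r\ge1$ and $v\ge0$ be integers such that, after at most $v$ points of $Y$ are discarded, each gap of $F$ contains at most $r$ points of $Y$. Suppose that $|y|\ge\delta(F)/\Theta$ on $Y$, where $\Theta\ge1$. Then*

$$N_\varepsilon(F\cup Y)\le k\left[\log_{1+1/r}(rk)+5+(r+v)\left(1+\frac{\ln6\Theta}{\ln(1/\varepsilon)}\right)\right].\tag{5.1}$$

*Proof. Step* 1: *two residual polynomials.* We have $1\le k\le|F|$. If $|F|>k$, put $F'=F$. Otherwise, form $F'$ by adjoining one point so close to $F$ that $N_\varepsilon(F')=k$. Let $p$ be the residual polynomial of $F'$ of degree at most $k$. Then $0<\|p\|_{F'}\le\varepsilon$, and $\deg p=k$ by minimality of $k$.

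Let $E$ be the union of the bands of $p$, so that $F\subset E$ and $0\notin E$. Replace $Y$ by $Y\setminus E$, and put $X=E\cup Y$ and $N=N_\varepsilon(X)$. It suffices to bound $N$, and we may assume $N>k+2$.

Let $q$ be the residual polynomial of $X$ of degree at most $N-1$, with alternation set $\mathcal A$. Then $\deg q\ge N-2>k$. Also $\|q\|_X>\varepsilon$, which gives $G_q(0)<G_p(0)$. Let $m^*\ge1$ be the largest integer with $m^*k<\deg q$. Then

$$N\le(m^*+1)k+2\le(m^*+3)k.\tag{5.2}$$

For $1\le m\le m^*$, define

$$H_m=G_q-mG_p.$$

This function is continuous, vanishes on $E$, and tends to $+\infty$ at infinity. It is harmonic in the open upper half-plane $\mathbb H$, and $H_m(0)\le H_1(0)<0$.

*Step* 2: *level curves.* By (2.3), $H_m$ differs by a constant from the real part of

$$f_m(z)=\int\log(z-t)\,d(\nu_q-m\nu_p)(t),\qquad z\in\mathbb H.$$

The explicit formula in (2.3) shows that $f_m$ continues analytically across every real point other than the finitely many band endpoints of $p$ and $q$. At such points, $\operatorname{Im}f_m(x)=\pi(\nu_q-m\nu_p)((x,\infty))$.

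By Sard's theorem we can fix $\eta\in(H_1(0),0)$ with the following property. For every $m\le m^*$, the value $\eta$ is not taken by $H_m$ at a band endpoint, and it is a regular value of $H_m$ both on $\mathbb H$ and on the rest of $\mathbb R$.

The set $\{z\in\overline{\mathbb H}:H_m(z)=\eta\}$ is then a compact smooth one-dimensional manifold, with boundary on $\mathbb R$. By the maximum principle it contains no closed curve. It therefore consists of finitely many disjoint *arches*, each joining two real points $x<x'$. We call $[x,x']$ the *base* of the arch. Since $\eta<0$, neither endpoint lies in $E$, so $\nu_p([x,x'])$ is an integer.

For an arch $\Gamma$, with the normal pointing out of the region beneath it, the Cauchy–Riemann equations give

$$\int_\Gamma\partial_nH_m\,ds=\pi(\nu_q-m\nu_p)([x,x']).\tag{5.3}$$

The integrand does not vanish on $\Gamma$.

Let $\Omega_m$ be the component of $\{z\in\overline{\mathbb H}:H_m(z)<\eta\}$ containing $0$. It is bounded and disjoint from $E$. It lies beneath the innermost arch whose base contains $0$, and we denote the interior of that base by $J_m$. The other arches bordering $\Omega_m$ have disjoint bases in $J_m\setminus\{0\}$, which we call *holes*. Every point of $J_m$ belongs either to a hole or to $\Omega_m$.

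We have $H_m<\eta$ just inside the outer arch and just outside each of the others. Thus (5.3) gives

$$\nu_q(J_m)>m\,\nu_p(J_m),\qquad\nu_q(K)<m\,\nu_p(K)\quad\text{for each hole }K.\tag{5.4}$$

*Step* 3: *counting alternation points.* Put

$$j_m=\nu_p(J_m),\qquad\alpha_m=|\mathcal A\cap J_m|,\qquad y_m=|Y\cap J_m|,$$

with $J_0=\emptyset$. Since the $\nu_p$-masses in (5.4) are integers, (2.4) and (2.5) imply

$$\alpha_m\ge mj_m+1,\qquad|\mathcal A\cap K|\le m\,\nu_p(K)\quad\text{for each hole }K.\tag{5.5}$$

For $m\ge2$ we have $H_m\le H_{m-1}$, with strict inequality off $E$. Hence $\overline{\Omega}_{m-1}\subset\Omega_m$. In particular, the endpoints of $J_{m-1}$ lie in $\Omega_m$, so $J_m\setminus J_{m-1}$ consists of whole holes and of points of $\Omega_m$. This is also true for $m=1$. An alternation point in $\Omega_m$ is not in $E$, so it is in $Y$. Therefore

$$\alpha_m-\alpha_{m-1}\le m(j_m-j_{m-1})+y_m-y_{m-1}.$$

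Summation gives $\alpha_m\le mj_m-\sum_{l<m}j_l+y_m$. The interval $J_m$ meets at most $j_m+1$ gaps of $E$, each contained in a gap of $F$. Using the first inequality in (5.5), we obtain

$$1+\sum_{l<m}j_l\ \le\ y_m\ \le\ rj_m+r+v,\qquad1\le m\le m^*.\tag{5.6}$$

*Step* 4: *the first band is reached early.* Suppose $j_m=0$. Then $J_m\cap E=\emptyset$, so $\nu_q(J_m)\le\alpha_m\le y_m\le r+v$.

Let $x_*$ be a point of $E$ nearest to $0$. By symmetry we may assume $x_*>0$. The domain bounded by the outer arch and its mirror image meets $\mathbb R$ only in $J_m$, so it lies in $\mathbb C\setminus[x_*,\infty)$. Let $g$ be the Green function of this slit plane. The function

$$H_m(z)-\eta+\int_{J_m}g(z,t)\,d\nu_q(t)$$

is harmonic in that domain and has nonnegative lower limits on its boundary. It is therefore nonnegative at $0$.

On the support of $\nu_q$ we have $|t|\ge\delta(X)\ge x_*/\Theta$. For such $t\in J_m$, the conformal map $t\mapsto2x_*/t-1$ gives

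$$g(0,t)=\operatorname{arccosh}|2x_*/t-1|\le\ln(4\Theta+2)\le\ln6\Theta.$$

It follows that

$$(m-1)G_p(0)=H_1(0)-H_m(0)<\eta-H_m(0)\le(r+v)\ln6\Theta.$$

Since $G_p(0)\ge\ln(1/\varepsilon)$, we conclude that $j_m\ge1$ whenever $m_0\le m\le m^*$, where

$$m_0=1+\left\lceil\frac{(r+v)\ln6\Theta}{\ln(1/\varepsilon)}\right\rceil.$$

*Step* 5: *geometric growth.* Put $m_1=m_0+r+v$ and $s_m=1-r-v+\sum_{l<m}j_l$. By (5.6), $s_m\le rj_m\le rk$, and hence

$$s_{m+1}=s_m+j_m\ge(1+1/r)s_m.$$

If $m^*\ge m_1$, Step 4 gives $s_{m_1}\ge1$, so $(1+1/r)^{m^*-m_1}\le rk$. In either case, $m^*\le m_1+\log_{1+1/r}(rk)$. Substitution in (5.2) proves (5.1). ∎

THEOREM 5.2. *Under the hypotheses of Theorem* 4.1, *let $0<\varepsilon<1$, and let $s$ be the number of distinct values among $c_1,\dots,c_\ell$. Put $k=N_\varepsilon(A)$, $k^\flat=N_\varepsilon(F^\flat)$, and*

$$\Phi(F)=1+\frac{\ln\big(6\max\{1,\delta(F)/\omega\}\big)}{\ln(1/\varepsilon)}.$$

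*Then*

$$N_\varepsilon(MA)\le k\,\big[\log_2k+5+(s+13)\,\Phi(\sigma(A))\big],\tag{5.7}$$

$$N_\varepsilon(MA)\le k^\flat\big[\log_{3/2}(2k^\flat)+5+(s+4)\,\Phi(F^\flat)\big].\tag{5.8}$$

*Proof.* Apply Proposition 5.1 with $Y=\sigma(MA)$ and $\Theta=\max\{1,\delta(F)/\omega\}$, as Theorem 4.1(vi) permits. For (5.7), take $F=\sigma(A)$, $r=1$, and $v=s+12$, using items (i) and (iv). For (5.8), take $F=F^\flat$, $r=2$, and $v=s+2$, using items (i) and (iii). ∎

Since $k^\flat\le N_\varepsilon(A^\flat)$, the bound (5.8) compares AINV$\mathcal K$ with exact deflation without any assumption on Ritz residuals. When small eigenvalues are deflated, $\delta(F^\flat)/\omega$ may be large. Its logarithm then enters (5.8) with a coefficient that does not depend on how many were deflated, provided $s$ is bounded.

COROLLARY 5.3. *Suppose Assumption* 3.1 *holds with $W_h=w^2I$, where $w$ is small enough that $\|V_2\|\le1$ and $w^2\|Au_1\|\le1$. If $\varepsilon\le1/12$ and $k=N_\varepsilon(A)$, then*

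$$N_\varepsilon(MA)\le k\log_2k+35k.$$

*Proof.* Here $s\le2$, $\gamma<2$, and $|c_i|\ge\|Au_1\|\ge\delta(A)$. Hence $\delta(A)/\omega\le2$ and $\Phi(\sigma(A))\le2$. Now use (5.7). ∎

Both conditions on $w$ can be checked from the Lanczos data.

## 6. Optimality of the iteration bound.

We now allow any symmetric positive definite $P$ of order $h+1$ in (3.1). Fix a nonsingular irreducible $T_h$ and $\rho\ne0$. A nonsingular symmetric matrix $A$, of any order, is *compatible* if it comes with orthonormal vectors satisfying (2.1) for these data. The construction below exploits the known sensitivity of Krylov methods to tight clusters of large eigenvalues [11].

THEOREM 6.1. *Fix $T_h$, $\rho$, and a positive definite $P$, and define $M$ by* (3.1). *One of the following holds.*

(i) *$MA$ has the same eigenvalues as $A$ for every compatible $A$.*

(ii) *For every $\varepsilon\in(0,1)$ and every integer $k\ge4h+7$, there is a compatible $A$ with*

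$$N_\varepsilon(A)\le k,\qquad N_\varepsilon(MA)>k\left\lfloor\log_2\frac{k}{4h+7}\right\rfloor.\tag{6.1}$$

*In* (ii), *$A$ can be chosen indefinite. It can instead be chosen positive definite if $T_h$ is. Alternative* (ii) *holds for every positive definite AINV$\mathcal K$ preconditioner with $h\ge3$.*

*Proof.* Write $P=\begin{bmatrix}P_{11}&\pi\\\pi^T&\pi_0\end{bmatrix}$, and extend (4.3) by

$$\beta(t)=(\pi_0-1)t+(\rho e_h-t\pi)^T(T_h-tP_{11})^{-1}(\rho e_h-t\pi),\qquad\chi=\beta-\beta_0.$$

Then

$$\det(A-tM^{-1})=\det(T_h-tP_{11})\det\big(A'-tI-\beta(t)e_1e_1^T\big).$$

The function $\beta_0$ has the $h$ distinct poles $\theta_j$. If $\chi\equiv0$, it follows that $\det(T_h-tP_{11})$ is a constant multiple of $\det(T_h-tI)$, and (i) holds. For AINV$\mathcal K$, $\beta$ has at most two poles, so $\chi\not\equiv0$ when $h\ge3$. We assume $\chi\not\equiv0$ and prove (ii).

*Step* 1: *the matrix.* Choose $\alpha$ so that

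$$T_+=\begin{bmatrix}T_h&\rho e_h\\\rho e_h^T&\alpha\end{bmatrix}$$

is nonsingular and is indefinite or positive definite, as desired. For $h+2\le i\le k$, put $y_i=\exp(\Lambda^i)$. All limits below are as $\Lambda\to\infty$ with the other data fixed. In particular, $y_{i-1}=y_i^{o(1)}$. With $\mathbf 1$ a vector of ones, define

$$B=\begin{bmatrix}T_+&e_{h+1}\mathbf 1^T\\\mathbf 1e_{h+1}^T&\operatorname{diag}(y_{h+2},\dots,y_k)\end{bmatrix}\in\mathbb R^{k\times k}.$$

Since $\det(B-tI)/\prod_iy_i\to\det(T_+-tI)$ locally uniformly, $h+1$ eigenvalues of $B$ converge to those of $T_+$.

By a Schur complement, $t\in(y_i,y_i+1)$ is an eigenvalue of $(P\oplus I)^{-1}B$ exactly when

$$(t-y_i)\varphi(t)=1,\qquad\varphi(t)=t-\alpha+\beta(t)+\sum_{j\ne i}\frac1{y_j-t}.$$

The eigenvalues of $B$ satisfy the same equation with $\varphi_0=\varphi-\chi$ in place of $\varphi$. As $t\to\infty$,

$$t+\beta(t)=(\pi_0-\pi^TP_{11}^{-1}\pi)\,t+O(1),$$

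and the leading coefficient is positive. Hence on $[y_i,y_i+1]$ both $\varphi$ and $\varphi_0$ are positive, of exact order $y_i$, and have bounded derivatives. The two equations therefore have roots $\mu_i$ and $\lambda_i$, respectively, in $(y_i,y_i+1)$. These satisfy

$$(\lambda_i-\mu_i)\varphi(\mu_i)\varphi_0(\lambda_i)=\varphi(\mu_i)-\varphi_0(\lambda_i)=\chi(\mu_i)+O(|\lambda_i-\mu_i|).$$

The nonzero rational function $\chi$ has a denominator of degree at most $2h$, so $t^{2h}|\chi(t)|$ is bounded away from zero for large $t$. Consequently, for some $c>0$,

$$|\lambda_i-\mu_i|\ge c\,y_i^{1-g},\qquad g=2h+3.\tag{6.2}$$

Define the clusters

$$\Sigma_i=\{\lambda_i+l\,y_i^{1-i}:\ l=0,\dots,k^2\}.$$

Let $A$ be the direct sum of $B$ and the diagonal matrix listing all cluster points. For large $\Lambda$, this matrix is compatible with $u_j=e_j$, and it is indefinite or positive definite according as $T_+$ is. The spectrum of $MA$ contains every $\Sigma_i$ and every $\mu_i$.

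Consider the $k$ linear factors of $\det(I-xB^{-1})$ on $\Sigma_i$. The factor belonging to $\lambda_i$ is $O(y_i^{-i})$. The $i-1$ factors belonging to smaller eigenvalues are each $O(y_i)$, and the others are $O(1)$. The product tends to zero, so $N_\varepsilon(A)\le k$ for large $\Lambda$.

*Step* 2: *zeros required at each scale.* Suppose the second inequality in (6.1) fails along a sequence $\Lambda\to\infty$. After passing to a subsequence, there are polynomials

$$q(x)=\prod_{l=1}^N(1-x/\zeta_l)$$

of a fixed degree $N\le k\lfloor\log_2(k/(4h+7))\rfloor\le k^2$, with $|q|\le\varepsilon$ on $\sigma(MA)$. We may also assume that each ratio $\zeta_l/y_i$ converges in $\mathbb C\cup\{\infty\}$.

Say that $\zeta_l$ is *near* $i$ if $\zeta_l/y_i\to1$, and let $n_i$ count such zeros. For $i\ge h+3$, let $S_i$ count the zeros for which $\zeta_l/y_{i-1}$ has a finite limit. Then $S_{i+1}\ge S_i+n_i$. Moreover $S_{h+3}\ge1$, since otherwise $q(\mu_{h+2})\to1$.

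Let $g<i\le k$ and $x\in\Sigma_i\cup\{\mu_i\}$. Each zero counted by $S_i$ contributes to $q(x)$ a factor of modulus at least $y_i^{1-o(1)}$. Every other zero not near $i$ contributes a factor bounded away from zero. Thus

$$\prod_{\zeta_l\text{ near }i}\frac{|x-\zeta_l|}{y_i}\le y_i^{-S_i+o(1)}.\tag{6.3}$$

In particular, $n_i\ge1$.

Since $|\Sigma_i|>N$, some $x_i\in\Sigma_i$ is at distance at least $y_i^{1-i}/2$ from every zero. By (6.2) and $i>g$, the number $r_i=|x_i-\mu_i|/2$ is at least $c\,y_i^{1-g}/4$ for large $\Lambda$. Along a subsequence, one of two cases occurs.

- Some zero near $i$ is at distance at least $r_i$ from $x_i$. Then (6.3) at $x_i$ gives $S_i\le(n_i-1)i+g$.
- All zeros near $i$ are within $r_i$ of $x_i$, and hence at distance at least $r_i$ from $\mu_i$. Then (6.3) at $\mu_i$ gives $S_i\le n_ig\le(n_i-1)i+g$.

With $S_i'=S_i-g$, we have shown that

$$n_i\ge\max\{1,\ 1+S_i'/i\},\qquad S_{i+1}'\ge S_i'+n_i\qquad(g<i\le k).\tag{6.4}$$

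*Step* 3: *solving the recurrence.* Put $i_0=2g+1=4h+7$. We claim that, for every integer $m\ge0$,

$$S_i'>mi\qquad\text{whenever }2^mi_0\le i\le k.$$

For $m=0$ this follows from $S_{g+1}\ge1$ and $n_i\ge1$. Assume the claim for $m$, and put $i_m=2^mi_0$. As $n_i$ is an integer, (6.4) gives $n_i\ge m+2$ for $i\ge i_m$. For $2i_m\le i\le k$ we obtain

$$S_i'>mi_m+(m+2)(i-i_m)\ge(m+1)i,$$

which completes the induction. Taking $i=k$ yields $N\ge S_k>k\lfloor\log_2(k/i_0)\rfloor$, a contradiction. ∎

COROLLARY 6.2. *Fix $\varepsilon\in(0,1)$, $h\ge3$, the data $T_h$ and $\rho$ with their factorization* (2.2), *and parameters $a$, $W_h$ satisfying Assumption* 3.1. *As $k\to\infty$,*

$$\max\{N_\varepsilon(MA):\ A\text{ compatible},\ N_\varepsilon(A)\le k\}=k\log_2k+O(k).$$

*Proof.* The lower bound is (6.1). For the upper bound use (5.7), noting that

$$\delta(A)/\omega\le\max\{\gamma,\ \|Au_1\|\max_iw_i^2\},$$

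which depends only on the fixed data. ∎

The matrices in Theorem 6.1 are extremely ill conditioned. They determine the best bound that is independent of the condition number, and are not meant to represent typical problems.

## 7. Relation with the LMP class.

Let $A$ be positive definite, and put $\Pi=R_hT_h^{-1}R_h^T$. The LMP of [9], built on the Krylov subspace with the identity as first-level preconditioner, is

$$M=(I-\Pi A)(I-A\Pi)+\Pi.$$

By (2.1), it has the form (3.1) with a positive definite $P$ depending only on $T_h$ and $\rho$. Since $MAR_h=R_h$, we have $P_{11}=T_h$.

For any $P$, deleting row and column $h+1$ of $A-tM^{-1}$ leaves $(T_h-tP_{11})\oplus(Z-tI)$. The proof of Theorem 4.1(ii) therefore applies with the eigenvalues of $P_{11}^{-1}T_h$ as targets. In particular, (4.1) holds for this LMP with all targets equal to one. On Krylov subspaces, this supplements the window $[\lambda_i(A),\lambda_{i+h}(A)]$ of [9] with one whose index width does not grow with $h$.

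For $h\ge2$, the polynomial $\det(T_h-tP_{11})$ has a multiple root, so it is not a multiple of $\det(T_h-tI)$. Hence $\chi\not\equiv0$, and the lower bound (6.1) applies to this LMP as well.

## 8. Conclusions.

In exact arithmetic, every positive definite AINV$\mathcal K$ preconditioner reproduces an exactly deflated spectrum to within one index. With a suitably scaled scalar weight and $\varepsilon\le1/12$, it turns a worst-case MINRES count of $k$ into at most $k\log_2k+35k$, for definite and indefinite matrices alike and for every $h$. For fixed $h\ge3$, the leading term cannot be improved.

Since $k^\flat\le k$, Theorem 6.1 also shows that the order $k^\flat\log k^\flat$ in (5.8) is needed. We have not determined the best constant in that comparison. The effect of rounding errors is not addressed here.
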